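# Minimax Tracking of Drifting Bellman Fixed Points: Q-Learning Has the Optimal Horizon Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

In a stationary discounted Markov decision process (MDP) with effective horizon $H$, estimating the optimal Q-function and evaluating one policy both have sample complexity cubic in $H$. Q-learning has quartic complexity, and the extra factor is regarded as a defect of the algorithm. We show that this factor becomes unavoidable when the fixed point drifts. Suppose the squared increments of the optimal Q-function sum to at most $W$ over $T$ rounds. Over an explicit range of $W$, the minimax cumulative squared sup-norm error has order $(H^3T)^{2/3}W^{1/3}$ for evaluation, but $(H^{4-o(1)}T)^{2/3}W^{1/3}$ for control. The lower bound holds on MDPs of bounded size and applies to all estimators, including offline ones. Constant-stepsize Q-learning attains the optimal exponent, and with many actions it is optimal up to a universal constant. For unsquared variation and error, three deterministic policies already force the exponent four. The main tool is a multiscale construction that nearly matches arbitrarily many moments with a fixed number of actions. Finally, we attain the quartic rate, up to logarithms, without knowing the variation and without validation observations.

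## 1 Introduction

An agent in a changing environment must keep revising its estimate of what each action is worth. Old samples reduce noise but describe an outdated problem. The difficulty is greatest over long horizons, where small errors in the model cause large errors in value.

The role of the horizon $H=1/(1-\gamma)$ is well understood when nothing changes. Up to logarithms, $H^3/\epsilon^2$ samples per state–action pair are necessary and sufficient for accuracy $\epsilon$, in both evaluation and control (Azar et al., 2013). Temporal-difference (TD) learning attains this rate, while Q-learning needs $H^4/\epsilon^2$ (Li et al., 2024). The loss comes from maximizing over noisy estimates, and variance reduction removes it (Wainwright, 2019b).

For moving targets, Khodadadian (2026) studies affine contractions that may change arbitrarily, subject to a budget on the movement of their fixed points. That paper shows that a constant stepsize is minimax optimal in scalar Gaussian models. It also bounds the error of TD when all transition kernels share an invariant distribution. This suggests two questions. What is the minimax tracking error for Bellman equations? Does the plain constant-stepsize recursion remain optimal when the equation contains a maximum?

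The stationary theory suggests that Q-learning should again lose a factor of $H$ to better methods. We prove that no method improves its exponent. The identity of the best action can change at little cost in variation, while its advantage is multiplied by $H$ in the optimal value.

**Our contributions.**

1. **Upper bounds in the supremum norm.** For average drift $w$ per round, TD has error $O((H^3w)^{1/3})$ and Q-learning has error $O((H^4w)^{1/3})$, up to a logarithm of the table size. No invariant distribution is needed (Theorem 2).

2. **Optimality up to constants.** The evaluation bound is tight in $H$ and $w$. With many actions, the Q-learning bound is tight for all estimators, including its logarithm (Theorem 4).

3. **The exponent four on MDPs of bounded size.** Our main result gives the lower bound $(H^{4-o(1)}w)^{1/3}$ with one nonterminal state. It uses 24 actions under squared variation and three actions under path length. Two actions suffice with a bounded number of states (Theorem 5).

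4. **Adaptation without validation.** Clipping several Q-learning iterates against one another gives the quartic rate for unknown drift. The guarantee also covers a single trajectory (Theorem 7).

Sections 2 and 3 review the literature and define the model. Section 4 states the results, Section 5 discusses their limits, and the appendix proves them.

## 2 Related work

**Tracking.** Besbes et al. (2015) study stochastic optimization under variation budgets, and Cutler et al. (2023) analyze the tradeoff between noise and minimizer drift. Hadiji et al. (2026) bound the error of exact contractive updates by squared target variation. Khodadadian (2026) adds correlated noise in the affine case. We adopt the fixed-point variation budget of the last two papers.

**Stationary Q-learning.** The overestimation caused by maximization is classical (Thrun and Schwartz, 1993; van Hasselt, 2010). The quartic lower bounds of Li et al. (2024) and Peng (2026) concern Q-learning procedures only. Our upper-bound proof uses monotone comparison, as in Wainwright (2019a). It is closely related to the Bellman envelopes and quadratic variance certificate of Peng (2026). Our envelopes are entrywise functions of the target, so they inherit its variation.

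**Nonstationary reinforcement learning.** Dynamic-regret bounds usually constrain changes in rewards and transitions (Cheung et al., 2020; Mao et al., 2021). Walton (2020) proves tracking upper bounds for TD and Q-learning along a slowly changing Markov chain. To our knowledge, no earlier result separates the minimax horizon exponents for tracking in evaluation and control.

**Nonsmooth functionals.** Theorem 4 uses the second-moment method for sparse alternatives (Ingster and Suslina, 2003). Theorem 5 builds on lower bounds by moment matching (Lepski et al., 1999; Cai and Low, 2011). Wang et al. (2008) use that method to hide a smooth target behind a rough nuisance function, as we do. The new step is an iterated correction of the unmatched moments.

## 3 Problem formulation

There are $S$ nonterminal states, each with $A$ actions, and one terminal state of value zero. Fix $\gamma\in[0,1)$, $H=1/(1-\gamma)$, and $T\ge2$. At round $t$, an MDP $\mathcal M_t$ assigns to each state–action pair $x$ a joint law for a reward in $[0,1]$ and a next state. Its optimal Q-function is $Q_t^*\in[0,H]^{SA}$. The case $A=1$ is policy evaluation. We write $\|\cdot\|$ for the supremum norm. Unless stated otherwise, $c$ and $C$ are positive universal constants.

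**Assumption 1 (Generative sampling).** The sequence $(\mathcal M_t)$ is deterministic. At round $t$, the learner receives one sample $(R_t(x),s_t'(x))$ from $\mathcal M_t$ for each $x$. All samples are independent.

**Observations and updates.** Define
$$(\widehat{\mathcal T}_tQ)(x)=R_t(x)+\gamma\max_aQ(s_t'(x),a),$$
where the maximum is zero at the terminal state. Then $\mathbb E\widehat{\mathcal T}_tQ_t^*=Q_t^*$. From a deterministic $Q_1\in[0,H]^{SA}$, Q-learning with stepsize $\eta\in(0,1]$ computes
$$Q_{t+1}=(1-\eta)Q_t+\eta\widehat{\mathcal T}_tQ_t.\tag{1}$$
The iterates stay in $[0,H]^{SA}$. For $A=1$, this is TD.

**Tracking objective.** Let $\Delta_t=\|Q_{t+1}^*-Q_t^*\|$. For $p\in\{1,2\}$ and $w>0$, let $\mathfrak M_p(w)$ contain the sequences with $\sum_{t<T}\Delta_t^p\le Tw^p$. Define
$$\mathcal E_p(\widehat Q)=\Big(\frac1T\sum_{t=1}^T\mathbb E\|\widehat Q_t-Q_t^*\|^p\Big)^{1/p},\qquad \mathcal R_p=\inf_{\widehat Q}\sup_{\mathfrak M_p(w)}\mathcal E_p(\widehat Q).$$
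Estimators in the infimum know $w$ and $Q_1^*$, and see all $T$ rounds before answering.

Our rates have the form $(vw)^{1/3}$. For $p=2$ and $W=Tw^2$, this means cumulative squared error $(vT)^{2/3}W^{1/3}$. For $p=1$ and path length $P=Tw$, it means cumulative error $(vP)^{1/3}T^{2/3}$.

Call $(T,w)$ **$v$-moderate** if
$$\sqrt{v/T^3}\le w\le1/v.$$
The first inequality lets the target travel the distance $(vw)^{1/3}$ within $T$ rounds. The second says that this distance is at most one.

## 4 Main results

### 4.1 Finite-time tracking bound

**Theorem 2 (Tracking error of Q-learning and TD).** Set $v=H^3\log(2S)$ if $A=1$, and $v=H^4\log(2SA)$ otherwise. Under Assumption 1, for every sequence in $\mathfrak M_p(w)$, recursion (1) satisfies
$$\mathcal E_p(Q)\le\Big(\frac H{\eta T}\Big)^{1/p}\|Q_1-Q_1^*\|+C\sqrt{\frac{\eta v}H}+\frac{2Hw}\eta.$$

The three terms come from initialization, noise, and drift. Balancing the last two gives the following.

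**Corollary 3 (Tuned stepsize).** If $Q_1=Q_1^*$ and $\eta=\min\{1,H(w^2/v)^{1/3}\}$, then $\mathcal E_p(Q)\le C(vw)^{1/3}$.

### 4.2 Benchmarks with one action and with many actions

**Theorem 4 (Lower bounds with universal constants).** Let $H\ge100$ and $p\in\{1,2\}$.

(a) For all $S,A$, if $(T,w)$ is $H^3$-moderate, then $\mathcal R_p\ge c(H^3w)^{1/3}$.

(b) If $A\ge H^2$ and $(T,w)$ is $(H^4\log A)$-moderate, then $\mathcal R_p\ge c(H^4w\log A)^{1/3}$.

The idea behind (b) needs only one state. Under one hypothesis, all actions are equally good. Under the other, a hidden action has advantage $\varepsilon$, and this role passes to a new action every $m$ rounds. The drift is about $\varepsilon/m$, but the optimal values under the two hypotheses differ by about $H\varepsilon$. The hidden actions are undetectable when $m\varepsilon^2\lesssim H\log A$. Setting $w\approx\varepsilon/m$ gives the rate.

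### 4.3 The cost of maximization in small MDPs

The preceding construction needs many places to hide the best action. Our main theorem removes this requirement.

**Theorem 5 (Quartic lower bound at bounded size).** Suppose
$$S(A-1)+1\ge\begin{cases}3,&p=1,\\24,&p=2.\end{cases}\tag{2}$$
For every $\alpha<4$, there is $c_\alpha>0$, depending only on $\alpha$, such that for all $H\ge100$ and all $H^4$-moderate $(T,w)$,
$$\boxed{\mathcal R_p\ge c_\alpha(H^\alpha w)^{1/3}.}$$
The bound holds even if every nonterminal reward is known to equal one.

For $p=1$, condition (2) holds exactly when there are at least three deterministic policies.

Exact moment matching cannot prove this theorem. If the largest of $d$ numbers $x_a$ is two, then $\prod_a(2-x_a)=0$. If the largest is one, the product is at least one. Priors on these two sets must therefore differ at degree $d$, although we need agreement to arbitrarily high degree.

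We cancel the discrepancy with rare, short bursts. These create a discrepancy of smaller mass, which we cancel in turn. Each stage multiplies the amplitude by a factor $G$, the duration by $G^{-2}$, and the probability by $G^{2-d}$. Signal energy stays controlled, while the variation cost of a burst grows by $G^{3p-2}$. With $d=3p$, the expected cost also stays controlled.

**Corollary 6 (Matching guarantees).** Let $H\ge100$. In the ranges of the corresponding lower bounds:

- If $A=1$, then $c(H^3w)^{1/3}\le\mathcal R_p\le C(H^3w\log(2S))^{1/3}$.
- If $S,A$ are fixed and satisfy (2), then $\mathcal R_p=(H^{4-o(1)}w)^{1/3}$ as $H\to\infty$, uniformly in $(T,w)$.
- If $A\ge\max\{H^2,S\}$, then $\mathcal R_p$ equals $(H^4w\log A)^{1/3}$ up to universal constants.

Recursion (1) attains each upper bound.

This follows by combining Corollary 3 with Theorems 4 and 5.

### 4.4 Adaptation from operator observations

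We now drop knowledge of $w$ and weaken Assumption 1. At each round, a set of pairs is selected using the history. Given the history, each selected pair returns a sample from $\mathcal M_t$, and only these entries are updated in (1). This includes a single trajectory under any behavior policy, restarted upon termination.

Let $\tau\le T$ be the smallest positive integer such that every block of $\tau$ consecutive rounds in $\{1,\dots,T-1\}$ samples every pair. It may be random, and the learner need not know it. Generative sampling has $\tau=1$.

**Algorithm 1 (Nested clipping).** Fix $\delta\in(0,1)$.

1. Set $J=\lceil\log_2T\rceil$ and $L=\log(2SAT(J+1)/\delta)$.
2. For $j=0,\dots,J$, run Q-learning with stepsize $\eta_j=2^{-j}$ on the shared samples. Call its iterates $Q_{t,j}$, and set $r_j=11\sqrt{\eta_jH^3L}$.
3. At round $t$, start from $Q_{t,J}$. For $j=J-1,\dots,0$, clip the current vector entrywise to $[Q_{t,j}-r_j,Q_{t,j}+r_j]$. Output the result $\bar Q_t$.

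This is a version of the comparison principle of Lepski (1990).

**Theorem 7 (Unknown drift and asynchronous samples).** Suppose all copies start at $Q_1^*$. For every sequence in $\mathfrak M_p(w)$, with probability at least $1-\delta$,
$$\Big(\frac1T\sum_{t=1}^T\|\bar Q_t-Q_t^*\|^p\Big)^{1/p}\le C(\tau H^4Lw)^{1/3}+C\sqrt{H^3L/T}.$$

## 5 Discussion and comparison with prior work

Li et al. (2024) show that Q-learning misses the stationary minimax rate by a factor of $H$. Under fixed-point drift, Theorem 5 transfers the exponent four to every estimator. Model estimation, variance reduction, and double estimators cannot lower it.

The optimality of constant stepsizes found by Khodadadian (2026) for scalar affine maps thus extends to Bellman optimality equations, with a different exponent from evaluation. Theorem 7 also addresses, for tabular problems, the two directions proposed there: a single trajectory, and adaptation without validation.

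The lower bounds do not rely on erratic models. In the hard instances, $H$ times the largest change in a transition probability obeys the same budget as $\Delta_t$.

Our claims concern Q-function estimation under a budget on the Q-function. They do not determine regret or the minimax rates under model-variation budgets. We leave open whether the $H^{o(1)}$ factor can be removed at bounded size. We also leave open the control problems excluded by (2). For $p=1$, the only such case is $(S,A)=(1,2)$.

### AI use statement

This paper, including its proofs, was written by an AI system and has not been independently refereed.

### Reproducibility statement

The results are purely theoretical. The proofs use only standard facts from probability and linear algebra.

## Appendix roadmap

Appendices A and B prove the upper bounds. Appendix C reduces the lower bounds to a statement about random paths and proves Theorem 4. Appendix D gives the multiscale construction and proves Theorem 5. Appendix E proves Theorem 7.

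## A Preliminary lemmas

Vector inequalities are entrywise, and $[f]^+=\max\{0,\max_xf(x)\}$.

**Lemma 8 (Bellman envelopes).** Let $0<b\le1/(2H)$, $g(z)=2H^2-z^2$, and $U_t^\pm=Q_t^*\pm b\,g(Q_t^*)$, with $g$ applied entrywise. Then $\|U_{t+1}^\pm-U_t^\pm\|\le2\Delta_t$. There are functions $\zeta_t^\pm(x)$ of the round-$t$ sample at $x$ such that
$$\pm(\widehat{\mathcal T}_tU_t^\pm-U_t^\pm)\le\zeta_t^\pm,\qquad \mathbb Ee^{s\zeta_t^\pm(x)}\le1\quad(0\le s\le b/5).$$

*Proof.* The maps $z\mapsto z\pm bg(z)$ are nondecreasing and 2-Lipschitz on $[0,H]$. This proves the first claim and shows that they commute with maxima.

Fix $t,x$. Let $q=Q_t^*(x)$, let $V'$ be the optimal value of the sampled next state, and put $Y=R_t(x)+\gamma V'$. Then $\mathbb EY=q$. Write $\sigma^2=\operatorname{Var}Y$, and define
$$\zeta^\pm=\pm(Y-q)+b\big(\gamma g(V')-g(q)\big).$$
The required domination is an equality at a nonterminal next state. At the terminal state, it holds because $g(0)\ge0$.

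Since $Y=(1-\gamma)HR_t(x)+\gamma V'$, convexity gives $Y^2\le H+\gamma V'^2$. Hence $\gamma\mathbb EV'^2\ge q^2+\sigma^2-H$, and
$$\mathbb E\zeta^\pm=b(-2H-\gamma\mathbb EV'^2+q^2)\le-b(\sigma^2+H).$$
The function $bg$ is 1-Lipschitz on $[0,H]$, and $\gamma V'$ has standard deviation at most $\sigma+\frac12$. Thus $\operatorname{Var}\zeta^\pm\le(2\sigma+\frac12)^2\le5(\sigma^2+H)$.

Also $|\zeta^\pm-\mathbb E\zeta^\pm|\le3H/2$. The inequality $e^z\le1+z+z^2$ for $z\le1$ now gives
$$\mathbb Ee^{s\zeta^\pm}\le\exp\{(5s^2-sb)(\sigma^2+H)\}\le1.\qquad\square$$

**Lemma 9 (Maxima).** Let $a>0$. If $\mathbb Ee^{Z(x)/a}\le1$ for every pair $x$, then $[Z]^+$ has $L^2$ norm at most $3a\log(2SA)$.

*Proof.* Markov's inequality and a union bound give $\mathbb P([Z]^+>a(\log(SA)+z))\le e^{-z}$ for $z\ge0$. The norm is therefore at most $a(\log(SA)+\sqrt2)$. $\square$

## B Proof of the tracking upper bound

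*Proof of Theorem 2.* Put $e_t=Q_t-Q_t^*$, $\rho=1-\eta/H$, $L_0=\log(2SA)$, and
$$d_t=\rho^{t-1}\|e_1\|+2\sum_{u<t}\rho^{t-1-u}\Delta_u.$$
By Young's convolution inequality, $(T^{-1}\sum_td_t^p)^{1/p}$ is at most the sum of the first and third terms in the theorem. By Minkowski's inequality, it suffices to show
$$(\mathbb E\|e_t\|^2)^{1/2}\le d_t+C\sqrt{\eta v/H}.\tag{3}$$
Fix a sign in Lemma 8 and omit it from $U_t$ and $\zeta_t$.

**General $A$.** Set $Z_1=0$ and $Z_{t+1}=(1-\eta)Z_t+\eta\zeta_t$. Independence and Lemma 8 give $\mathbb E\exp\{bZ_t(x)/(5\eta)\}\le1$. By Lemma 9, $[Z_t]^+$ has $L^2$ norm at most $15\eta L_0/b$.

Let $y_t=\pm(Q_t-U_t)-Z_t$. Since $\pm(\widehat{\mathcal T}_tQ_t-\widehat{\mathcal T}_tU_t)\le\gamma[y_t+Z_t]^+$, we have
$$y_{t+1}\le(1-\eta)y_t+\eta\gamma[y_t+Z_t]^++2\Delta_t.\tag{4}$$
Thus $[y_{t+1}]^+\le\rho[y_t]^++\eta[Z_t]^++2\Delta_t$, with $[y_1]^+\le\|e_1\|$. Unrolling and using $\pm e_t=y_t+Z_t+bg(Q_t^*)$ gives
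$$\pm e_t\le d_t+2bH^2+[Z_t]^++\eta\sum_{u<t}\rho^{t-1-u}[Z_u]^+.$$
Combining the two signs,
$$(\mathbb E\|e_t\|^2)^{1/2}\le d_t+2bH^2+CH\eta L_0/b.$$
If $\eta HL_0\le1$, choose $b=\frac12\sqrt{\eta L_0/H}$. Otherwise use $\|e_t\|\le H\le\sqrt{\eta H^3L_0}$. This proves (3) for $A\ge2$.

**One action.** Here $\widehat{\mathcal T}_t$ is affine, with linear part $\gamma\widehat P_t$. The matrix $K_t=(1-\eta)I+\eta\gamma\widehat P_t$ is nonnegative and has row sums at most $\rho$. For $y_t=\pm(Q_t-U_t)$, we have $y_{t+1}\le K_ty_t+\eta\zeta_t+2\Delta_t$. Consequently,
$$\pm e_t\le d_t+2bH^2+\eta n_t,\qquad n_t=\sum_{u<t}K_{t-1}\cdots K_{u+1}\zeta_u.$$
In $n_t(x)$, the coefficients of $\zeta_u$ are nonnegative, sum to at most one, and depend only on rounds after $u$. For fixed coefficients $a_{x'}$ of this kind, convexity and Lemma 8 give
$$\mathbb E\exp\Big\{\frac b5\sum_{x'}a_{x'}\zeta_u(x')\Big\}\le1.$$
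Integrating out round 1, then round 2, and so on yields $\mathbb Ee^{bn_t(x)/5}\le1$. Lemma 9 now gives
$$(\mathbb E\|e_t\|^2)^{1/2}\le d_t+2bH^2+C\eta L_0/b.$$
Take $b=\sqrt{\eta L_0}/(2H)$ if $\eta L_0\le1$, and use $\|e_t\|\le H$ otherwise. $\square$

*Proof of Corollary 3.* If $H(w^2/v)^{1/3}\le1$, substitute this stepsize. Otherwise $(vw)^{1/3}\ge\sqrt{v/H}\ge H\sqrt{\log2}$, and the bound $\|e_t\|\le H$ suffices. $\square$

## C Proof of the benchmark lower bounds

In Appendices C and D, $H\ge100$ and $K=\lceil H\rceil$. We write $|\cdot|$ for the maximum norm of a vector and $\|\nu\|_1$ for the total absolute mass of a signed measure. For a path $x$, let $D_1(x)$ be its total variation. Let $D_2(x)=(\int|x'|^2)^{1/2}$, taken to be infinite unless $x$ is absolutely continuous.

### C.1 Reduction to a Bernoulli experiment

Suppose $N\le A$ or $N\le\min\{24,S(A-1)+1\}$. We designate $N$ state–action pairs as *arms*.

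If $N\le A$, place them all at state 1. Otherwise use states $1,\dots,s_0$, where $s_0=\lceil(N-1)/(A-1)\rceil\le\min\{S,23\}$. Each state $s<s_0$ has $A-1$ arms and one action that passes to $s+1$. State $s_0$ holds the remaining arms. All other pairs terminate immediately, and all rewards equal one.

For $y\in[-\frac12,\frac12]^N$, define $\mathcal M(y)$ as follows. An arm $a$ at state $s$ terminates with probability $\kappa_a(1-y_a)$, where $\kappa_a=\gamma^{-s}-1$. Otherwise it moves to state 1. Since $\gamma^s\ge1-23/H$, we have $\kappa_a\le30/H\le0.3$.

**Lemma 10 (Values and variation).** Write $y^*=\max_ay_a$. The optimal value of state 1 in $\mathcal M(y)$ is $H/(2-y^*)$. The optimal Q-functions of $\mathcal M(y)$ and $\mathcal M(z)$ differ by at most $H|y^*-z^*|+30|y-z|$.

*Proof.* Passing to state $s$ and using arm $a$ has value $V$ satisfying
$$V=(1-\gamma^s)H+\gamma^s(1-\kappa_a(1-y_a))V.$$
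Since $\gamma^s\kappa_a=1-\gamma^s$, the solution is $H/(2-y_a)$. Immediate termination is dominated by an arm at the same state. This proves the first claim.

An arm has Q-value $1+\gamma(1-\kappa_a(1-y_a))H/(2-y^*)$, which satisfies the stated bound. Passing actions inherit the bound by backward induction. All other Q-values equal one. $\square$

The only random data are the termination indicators, indexed by *cells* $(t,a)$. For an array $y$ on a finite set of cells, let $P_y$ be their joint law.

**Lemma 11 (Matched moments).** Let $k\ge1$. Let $\nu$ be a finitely supported signed measure on arrays that annihilates all polynomials of degree at most $k$. If $(43/H)\sum_{t,a}y_{t,a}^2\le r^2\le1$ on its support, with $r\ge0$, then
$$\Big\|\int P_y\,d\nu(y)\Big\|_1\le\|\nu\|_1r^{k+1}.$$

*Proof.* Let $O_{t,a}$ be the indicator and $Z_{t,a}=(\kappa_a-O_{t,a})/(1-\kappa_a)$. Then $dP_y/dP_0=\prod_{t,a}(1+y_{t,a}Z_{t,a})$. Under $P_0$, the $Z_{t,a}$ are independent and centered, with variances $\kappa_a/(1-\kappa_a)\le43/H$.

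Expand the product by degree in $y$. The parts are orthogonal, and the degree-$j$ part has second moment at most $r^{2j}/j!$. Integration against $\nu$ removes all degrees up to $k$. For each $y$, the remainder has $L^2(P_0)$ norm, and hence $L^1(P_0)$ norm, at most $r^{k+1}$. $\square$

### C.2 Testing reduction

Let $\lambda\ge1/H$ and $\beta\ge1$. A **$(\lambda,\beta)$-pair** consists of finitely supported laws $\Lambda_1,\Lambda_2$ of a path $X:[0,K)\to\mathbb R^N$ with the following properties.

- **(P1)** Under $\Lambda_i$, $\max_aX_a(u)=i$ and $|X(u)|\le\beta H$ for every $u$.
- **(P2)** Under both laws, $\mathbb ED_p(X)^p\le K\beta^p$.
- **(P3)** Suppose $m\ge H^2/2$ is an integer, $\varepsilon\le1/(2\beta H)$, and $m\varepsilon^2\le\lambda H/\beta^2$. For any $f_0,\dots,f_{mK-1}\in[0,\varepsilon]$, set $y_t=f_tX(t/m)$. The resulting data laws under $\Lambda_1$ and $\Lambda_2$ have total-variation distance at most $1/2$.

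**Lemma 12 (From paths to risk).** Let $v=\lambda H^4$. If a $(\lambda,\beta)$-pair exists and $(T,w)$ is $v$-moderate, then $\mathcal R_p\ge c(vw)^{1/3}/\beta$.

*Proof.* For a universal $c_1\le1/2$ chosen below, set
$$m=\lfloor(v/w^2)^{1/3}/K\rfloor,\qquad n=mK,\qquad\varepsilon=c_1mw/\beta.$$
Moderation gives $H^3\le v\le(v/w^2)^{1/3}\le T$. Hence $m\ge H^2/2$ and $n\le T$, and
$$\frac{c_1(vw)^{1/3}}{4\beta}\le H\varepsilon\le\frac{c_1}\beta,\qquad m\varepsilon^2\le\frac{v}{K^3\beta^2}\le\frac{\lambda H}{\beta^2}.\tag{5}$$
So (P3) applies to $f_t=(\varepsilon/n)\min\{t,n-t\}$.

Condition each $\Lambda_i$ on $D_p(X)^p\le8K\beta^p$. By Markov's inequality, this changes each law by at most $1/8$ in total variation. The two data laws are then at distance at most $3/4$.

Divide time into $\lfloor T/n\rfloor$ windows of length $n$. Independently for each window, draw $i$ uniformly from $\{1,2\}$ and $X$ from the conditioned $\Lambda_i$. At local time $t=0,\dots,n-1$, use $\mathcal M(f_tX(t/m))$. Use $\mathcal M(0)$ in leftover rounds. Every window starts at $\mathcal M(0)$, so $Q_1^*$ reveals nothing.

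We check the budget. The largest arm parameter is $if_t$, and $|f_{t+1}-f_t|\le\varepsilon/n$. Lemma 10 and (P1) give
$$\Delta_t\le30\varepsilon\,|X((t+1)/m)-X(t/m)|+32\varepsilon\beta/m.$$
The first term is absent at $t=n-1$, because $f_n=0$. The $p$th powers of the increments of $X$ sum to at most $m^{1-p}D_p(X)^p\le8n(\beta/m)^p$. Each window therefore contributes at most $n(C\varepsilon\beta/m)^p=n(Cc_1w)^p$ to $\sum_t\Delta_t^p$. For small $c_1$, every sequence drawn lies in $\mathfrak M_p(w)$.

At local times $n/4\le t\le3n/4$, the optimal value of state 1 is $H/(2-if_t)$. Its two possible values differ by at least $H\varepsilon/16$. Data from other windows are independent of this window's bit and data. Every test of the bit therefore errs with probability at least $(1-3/4)/2=1/8$.

Rounding $\max_a\widehat Q_t(1,a)$ to the nearer value gives such a test. Thus $\|\widehat Q_t-Q_t^*\|\ge H\varepsilon/32$ with probability at least $1/8$. There are at least $T/8$ such rounds. Worst-case risk is at least average risk, so (5) completes the proof. $\square$

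### C.3 Completion

*Proof of Theorem 4.* Take $\beta=30$. Changing one cell from $f_t$ to a value in $[f_t,2f_t]$ has chi-square divergence at most
$$\frac{\kappa_a^2\varepsilon^2}{(\kappa_a/2)(0.7)}\le\frac{86\varepsilon^2}H.$$
We use $\mathrm{TV}\le\frac12\sqrt{\chi^2}$ and the fact that $1+\chi^2$ multiplies over independent observations.

(a) Take $N=1$, $\lambda=1/H$, and $X\equiv i$. Properties (P1) and (P2) are immediate. For (P3), $1+\chi^2\le\exp(86mK\varepsilon^2/H)\le e^{0.1}<2$.

(b) Take $N=A$ and $\lambda=\log A$. Under $\Lambda_1$, all coordinates equal one.

To define $\Lambda_2$, fix two disjoint sets of $A'=\lfloor A/2\rfloor$ arms. For $\ell=0,\dots,K-1$, draw $a_\ell$ independently and uniformly from the set indexed by the parity of $\ell$. Starting from the all-ones path, add a bump to coordinate $a_\ell$. The bump equals one on $[\ell,\ell+1]$ and falls linearly to zero at distance $1/4$. Bumps of equal parity are disjoint, so (P1) holds. Also $D_p(X)^p\le8K$, which gives (P2).

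The likelihood ratio is $\prod_\ell(A'^{-1}\sum_aL_{\ell,a})$, where $L_{\ell,a}$ corresponds to placing bump $\ell$ on arm $a$. These variables use disjoint sets of at most $2m$ cells. Under $\Lambda_1$, they are independent with mean one and second moments at most $\exp(172m\varepsilon^2/H)\le A^{1/4}$. Since $K\le2\sqrt A$, $A'\ge A/3$, and $A\ge10^4$,
$$1+\chi^2\le(1+A^{1/4}/A')^K\le\exp(6A^{-1/4})<2.$$
This proves (P3). Lemma 12 gives both claims. $\square$

## D Proof of the bounded-size lower bound

Fix $d=3p$ and an integer $k\ge d$. Let $G\ge1$ be a parameter. In this appendix, constants may depend on $k$, but never on $G$ or $H$. All priors and signed measures on parameters or paths are finitely supported.

### D.1 Local priors

We modify a scalar $\xi$ by the operation $\xi\mapsto\xi+\psi(h-\omega\xi)$, where $\psi\in[0,1]$. For any level $i\in\mathbb R$,
$$i-[\xi+\psi(h-\omega\xi)]=(1-\psi\omega)(i-\xi)+\psi(i\omega-h).\tag{6}$$
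The operation therefore preserves $\xi\le i$ if $\omega\le1$ and $h\le i\omega$. It returns exactly $i$ if $\psi=1$ and $(h,\omega)=(i,1)$.

For parameters $z=(h,\omega)\in\mathbb R^d\times\mathbb R^d$, define
$$\mathcal Z_i=\{z:\ \omega_a\le1,\ h_a\le i\omega_a\text{ for all }a;\ \ (h_a,\omega_a)=(i,1)\text{ for some }a\},$$
$$\mathcal C=\{z:\ \omega_a\le0,\ h_a\le2\omega_a\text{ for all }a\}.$$

**Lemma 13 (Two realizations).** There are a probability measure $\pi$ on $\mathcal Z_1$ and $\bar\theta\in(0,\frac12]$ with the following property. For $\theta\in[0,\bar\theta]$ and $i\in\{1,2\}$, the measure $\pi_\theta=(1-\theta)\pi+\theta\delta_0$ has the same moments of degree below $d$ as some probability measure $\pi_\theta^i$ on $\mathcal Z_i$.

*Proof.* Suppose a polynomial vanishes on $\mathcal Z_0$. For each $a$, it vanishes on a relatively open subset of the affine subspace $\{h_a=0,\omega_a=1\}$, and hence on the whole subspace. Expand it in the variables $h_a$ and $\omega_a-1$. Every monomial must contain one of these two variables for each $a$. The polynomial is therefore zero or has degree at least $d$.

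Let $\Phi(z)$ list the monomials of degrees $1,\dots,d-1$. It follows that $\Phi(\mathcal Z_0)$ lies in no affine hyperplane, so it contains the vertices of a full-dimensional simplex. The map $(h,\omega)\mapsto(h+s\omega,\omega)$ sends $\mathcal Z_0$ to $\mathcal Z_s$ and moves these vertices continuously. For some small $s>0$, the convex hulls of $\Phi(\mathcal Z_0)$ and $\Phi(\mathcal Z_s)$ thus share an interior point.

The linear bijection $(h,\omega)\mapsto(h/s+\omega,\omega)$ sends $\mathcal Z_0$ to $\mathcal Z_1$ and $\mathcal Z_s$ to $\mathcal Z_2$. It acts linearly and invertibly on $\Phi$. Hence the convex hulls of $\Phi(\mathcal Z_1)$ and $\Phi(\mathcal Z_2)$ share an interior point $\bar\Phi$.

Choose $\pi$ on $\mathcal Z_1$ with $\int\Phi\,d\pi=\bar\Phi$. The moment vector of $\pi_\theta$ is $(1-\theta)\bar\Phi$, which lies in both hulls for small $\theta$. $\square$

**Lemma 14 (Amplification).** Let $\sigma$ be a signed measure on $\mathbb R^{2d}$ that annihilates polynomials of degree below $d$. There is a signed measure $\sigma_G$ on $\mathcal C\cap\{|z|\le CG\}$ with the same moments through degree $k$ and with $\|\sigma_G\|_1\le CG^{-d}$. Here $C$ may also depend on $\sigma$.

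*Proof.* The cone $\mathcal C$ has nonempty interior. It therefore contains a finite set whose evaluation functionals form a basis for the dual of the polynomials of degree at most $k$.

The image of $\sigma$ under $z\mapsto z/G$ has zero moments below degree $d$. Its moments of degrees $d,\dots,k$ are at most $CG^{-d}$ in absolute value. Represent these moments in the fixed basis, using coefficients of size at most $CG^{-d}$. Then multiply the support points by $G$. $\square$

### D.2 Multiscale correction

A *path* is now a piecewise polynomial map $x:\mathbb R\to\mathbb R^{pd}$, with coordinates divided into $p$ groups of size $d$. For $p=1$, it is right-continuous and vanishes outside $[0,1)$. For $p=2$, it is continuous and vanishes outside $(-\frac14,\frac54)$.

A path has **level $i$** if all its coordinates are at most $i$ everywhere and $\max_ax_a(u)=i$ on $[0,1)$. It has **type $j$** if all its coordinates are at most two and
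$$\sup|x|\le C_jG^j,\qquad\|x\|_{L^2}\le C_jG,\qquad D_q(x)\le C_jG^{2+(3-2/q)j}\quad(q\in\{1,p\}).\tag{7}$$
The constants $1=C_0\le C_1\le\dots\le C_k$ are chosen successively in the next proof. A path of type $j$ also has every larger type.

For signed measures on paths, write $\mu\equiv\mu'$ if they agree on every polynomial of degree at most $k$ in finitely many values $x_a(u)$.

**Lemma 15 (One correction).** Let $x$ have type $j<k$, and let $s\in\{-1,1\}$. There are nonnegative measures $\Pi_1,\Pi_2$ and a signed measure $\nu$, all on paths of type $j+1$, such that
$$s\delta_x\equiv\Pi_1-\Pi_2+\nu.$$
Each $\Pi_i$ is supported on level-$i$ paths and has mass at most $C$. Moreover, $\int d\nu=0$ and $\|\nu\|_1\le CG^{2-d}$.

*Proof.* **Step 1: partition by energy.** Put $B=1+\sup|x|$ and
$$M=\Big\lceil\int_0^1(1+|x|)^2\Big\rceil\le CG^2.$$
Split $[0,1)$ into consecutive half-open intervals $I_1,\dots,I_M$ carrying equal integrals of $(1+|x|)^2$. Each integral lies in $[\frac12,1]$, so each interval has length at least $1/(2B^2)$.

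For $p=1$, let $\psi_b$ be the indicator of $I_b$, and assign every $b$ to the single group. For $p=2$, let $\psi_b$ equal one on $I_b$ and fall linearly to zero at distance $1/(4B^2)$. Assign odd $b$ to the first group and even $b$ to the second.

Two functions assigned to the same group are never positive together. For $q\in\{1,p\}$,
$$\int\psi_b^2(1+|x|)^2\le\tfrac32,\qquad D_q(\psi_b)\le3B^{2-2/q}.\tag{8}$$

Given $\theta\in[0,1]$ and parameters $z_b=(h_b,\omega_b)$, indexed by the coordinates of the group of $b$, define
$$x^{\theta,z}_a=\theta x_a+\sum_{b\text{ assigned to the group of }a}\psi_b\,(h_{b,a}-\omega_{b,a}\theta x_a).$$
Each value $x_a^{\theta,z}(u)$ depends on at most one $z_b$. It is affine in that variable and affine in $\theta$.

**Step 2: extrapolate.** Let $\mu_\theta$ be the law of $x^{\theta,z}$ when the $z_b$ are independent with law $\pi_\theta=(1-\theta)\pi+\theta\delta_0$. Then $\mu_1=\delta_x$.

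A monomial of degree at most $k$ in the path values has degree at most $k$ in $\theta$. It involves at most $k$ of the variables $z_b$, whose laws are affine in $\theta$. Its integral against $\mu_\theta$ is therefore a polynomial in $\theta$ of degree at most $2k$. Lagrange interpolation at fixed distinct points $\theta_0,\dots,\theta_{2k}\in[0,\bar\theta]$ gives
$$\delta_x\equiv\sum_{l=0}^{2k}c_l\mu_{\theta_l}.$$
The coefficients do not depend on $x$, $M$, or $G$.

**Step 3: choose the level by the sign.** For $\theta\le\bar\theta$, define $\mu_\theta^i$ in the same way using $\pi_\theta^i$. Since $\theta x_a\le1$, identity (6) shows that $\mu_\theta^i$ is supported on level-$i$ paths.

Put $i_l=1$ if $sc_l\ge0$, and $i_l=2$ otherwise. Set $\Pi_i=\sum_{l:i_l=i}|c_l|\mu_{\theta_l}^i$. Then
$$s\delta_x\equiv\Pi_1-\Pi_2+\sum_lsc_l(\mu_{\theta_l}-\mu_{\theta_l}^{i_l}).\tag{9}$$

**Step 4: amplify the remainder.** For each of the finitely many pairs $(\theta,i)$ used in (9), telescope:
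$$\pi_\theta^{\otimes M}-(\pi_\theta^i)^{\otimes M}=\sum_{b=1}^M(\pi_\theta^i)^{\otimes(b-1)}\otimes(\pi_\theta-\pi_\theta^i)\otimes\pi_\theta^{\otimes(M-b)}.$$
Replace each middle factor by the measure from Lemma 14. The path is affine in $z_b$, so this preserves all path moments through degree $k$.

Let $\nu$ be the resulting version of the last sum in (9). Its total signed mass is zero, and $\|\nu\|_1\le CMG^{-d}\le CG^{2-d}$.

**Step 5: check the type.** Every parameter used lies in $\mathcal Z_1\cup\mathcal Z_2\cup\mathcal C$, and $\theta x_a\le1$. By (6), all resulting coordinates are at most two.

In each resulting path $\tilde x$, at most one parameter has size up to $CG$, and all others have size at most $C$. Using (8) and the product rule, including jumps when $p=1$,
$$\sup|\tilde x|\le CGB,\qquad\|\tilde x\|_{L^2}\le C(1+\|x\|_{L^2})+CG,$$
$$D_q(\tilde x)\le CG\big(D_q(x)+MB^{3-2/q}\big).$$
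The factor $G$ enters the $L^2$ bound additively because only one interval, of bounded energy, is amplified.

Now substitute (7), $B\le CG^j$, and $M\le CG^2$. Since $3-2/q\ge1$, these bounds give type $j+1$ for a sufficiently large $C_{j+1}$. $\square$

**Proposition 16 (Nearly matched priors).** There are probability measures $\Pi_1,\Pi_2$ and a signed measure $\nu$, all on paths of type $k$, such that $\Pi_i$ is supported on level-$i$ paths and
$$\Pi_1-\Pi_2+\nu\equiv0,\qquad\|\nu\|_1\le CG^{-k},\qquad\int D_p(x)^p\,d\Pi_i\le CG^{4p}.$$

*Proof.* The zero path has type zero. Apply Lemma 15 to it once with each sign and add the two identities. This gives $0\equiv\Pi_1-\Pi_2+\nu_1$. Comparing masses in the identity with $s=1$ shows that $\Pi_1$ has mass at least one.

For $j=1,\dots,k-1$, apply the lemma to every atom of $\nu_j$, using its sign and multiplying by its absolute weight. Add the new nonnegative measures to $\Pi_1$ and $\Pi_2$, and call the new remainder $\nu_{j+1}$.

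By induction, $\nu_j$ is supported on type-$j$ paths, has total signed mass zero, and satisfies $\|\nu_j\|_1\le CG^{-(d-2)j}$. In particular, $\|\nu_k\|_1\le CG^{-k}$.

For $0\le j<k$, stage $j+1$ adds mass at most $CG^{-(d-2)j}$ on type-$(j+1)$ paths. Since $d-2=3p-2$, its contribution to $\int D_p^p\,d\Pi_i$ is at most
$$CG^{-(3p-2)j}\,G^{2p+(3p-2)(j+1)}=CG^{5p-2}\le CG^{4p}.$$
Sum over the $k$ stages. The final measures $\Pi_1$ and $\Pi_2$ have equal mass, which is at least one. Dividing them and $\nu_k$ by this mass proves the claim. $\square$

### D.3 Completion

*Proof of Theorem 5.* Set $G=(C'H)^{1/k}$ and $\beta=C''G^4$. We choose $C'$ large first and $C''$ large afterward, both depending only on $k$. We construct a $(1,\beta)$-pair.

To sample from $\Lambda_i$, draw $K$ independent paths from $\Pi_i$ and translate them in time by $0,\dots,K-1$. For $p=1$, place them on the same three arms. For $p=2$, place even translates on one set of 12 arms and odd translates on another set of 12. Let $X$ be their sum, restricted to $[0,K)$. Condition (2) permits the embedding in Appendix C.1.

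Different translates occupy fixed, disjoint sets of cells. Thus $\max_aX_a=i$ on $[0,K)$, and
$$|X|\le CG^k=CC'H,\qquad\mathbb ED_p(X)^p\le CKG^{4p}.$$
Properties (P1) and (P2) follow for large $C''$. The amplitude bound $\beta H$ also holds on the support of $\nu$.

For (P3), consider translate $\ell$. A type-$k$ path $x$ gives the array $y_{t,a}=f_tx_a(t/m-\ell)$. A nonnegative, compactly supported function $F$ satisfies $\sum_tF(t/m)\le m\int F+D_1(F)$. Apply this to $F=|x|^2$ and use (7):
$$\sum_{t,a}y_{t,a}^2\le C\varepsilon^2(mG^2+G^{2+2k}).$$
We have $G^{2k}=C'^2H^2\le2C'^2m$ and $m\varepsilon^2\le H/\beta^2$. Therefore, for large $C''$,
$$\frac{43}H\sum_{t,a}y_{t,a}^2\le\frac{CC'^2G^2}{\beta^2}\le G^{-2}.$$

The array is linear in $x$. Lemma 11 thus applies to the image of $\Pi_1-\Pi_2+\nu$, with $r=1/G$. The two data laws for this translate have $L^1$ distance at most
$$\|\nu\|_1+(2+\|\nu\|_1)G^{-k-1}\le CG^{-k}=\frac C{C'H},$$
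where $C$ does not depend on $C'$ or $C''$. Total variation is subadditive over the $K\le2H$ independent translates. A large $C'$ therefore gives (P3).

Lemma 12 now yields
$$\mathcal R_p\ge\frac{c(H^4w)^{1/3}}\beta\ge c_k\big(H^{4-12/k}w\big)^{1/3}.$$
Choose $k\ge\max\{6,12/(4-\alpha)\}$. $\square$

## E Proof of the adaptive result

*Proof of Theorem 7.* Put $\rho_j=1-\eta_j/H$ and
$$B_{t,j}=2\sum_{u<t}\rho_j^{\lfloor(t-1-u)/\tau\rfloor}\Delta_u.$$
We first show that, with probability at least $1-\delta$,
$$\|Q_{t,j}-Q_t^*\|\le r_j+B_{t,j}\quad\text{for all }t,j.\tag{10}$$
Fix $j$ and write $\eta=\eta_j$. If $\eta HL>1$, then $r_j\ge H$ and (10) is automatic for this $j$. Otherwise set $b=\frac12\sqrt{\eta L/H}$ and $\bar z=5\eta L/b$. Define $Z_t$ and $y_t$ as in the general case of Appendix B, but update $Z_t(x)$ only when $x$ is sampled.

**Noise.** Fix a pair $x$ and a visit count $n\le T$. Let $t_1,t_2,\dots$ be its sampling times. By Lemma 8,
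$$\exp\Big\{\frac b5\sum_{i\le n:\,t_i<t}(1-\eta)^{n-i}\zeta_{t_i}(x)\Big\}$$
is a supermartingale in $t$. The probability that visit $n$ occurs and leaves $Z(x)>\bar z$ is thus at most $e^{-L}$. A union bound over pairs, counts, signs, and stepsizes shows that $Z_t\le\bar z$ throughout, with probability at least $1-\delta$. We work on this event.

**Drift.** Let $\tilde y_t=y_t-\gamma H\bar z$ and $M_t=[\tilde y_t]^+$, so $M_1=0$. Since $1+\gamma H=H$, inequality (4) gives
$$\tilde y_{t+1}(x)\le\begin{cases}\rho_jM_t+2\Delta_t,&x\text{ is sampled},\\ \tilde y_t(x)+2\Delta_t,&\text{otherwise}.\end{cases}$$
In particular, $M_{t+1}\le M_t+2\Delta_t$. Considering each pair's last visit in a block of $\tau$ rounds gives
$$M_{t+\tau}\le\rho_jM_t+2\sum_{u=t}^{t+\tau-1}\Delta_u.$$
Unrolling backward shows that $M_t\le B_{t,j}$. Hence
$$\pm(Q_{t,j}-Q_t^*)\le2bH^2+H\bar z+B_{t,j}=r_j+B_{t,j},$$
which proves (10).

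**Clipping.** After stage $j$, the current vector is within $r_j$ of $Q_{t,j}$. Its error is therefore at most $2r_j+B_{t,j}$. Each later interval, with index $i<j$, lies within distance $B_{t,i}\le B_{t,j}$ of the corresponding target entry. Clipping to it leaves an error no larger than the maximum of that distance and the previous error. Thus
$$\|\bar Q_t-Q_t^*\|\le2r_j+B_{t,j}\quad\text{for every }j.$$

By Young's inequality, the left side of the theorem is at most $22\sqrt{\eta_jH^3L}+2\tau Hw/\eta_j$. Let $\eta^*=(\tau^2w^2/(HL))^{1/3}$. If $\eta^*\le1$, choose the smallest grid point that is at least $\max\{\eta^*,1/T\}$. It is at most twice that number, which gives the claim. If $\eta^*>1$, then $(\tau H^4Lw)^{1/3}\ge H$, and the claim follows from $\bar Q_t\in[0,H]^{SA}$. $\square$
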